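# Branch and Bound with a Smaller Exponent for Regular Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for optimal parent sets in Bayesian network structure learning with the quotient score based on Jeffreys' prior. The pruning bound of Suzuki and Kawahara supposes that further parents will explain the child perfectly. On noisy data with $n$ examples and $p$ binary variables, it leaves $p^{(1-o(1))\log_2 n}$ parent sets to be scored. We prove two bounds that hold for all data and never exceed theirs. The first follows from an exact monotonicity property of the score. The second bounds a whole block of parent sets and retains the conditional entropy of the child. It yields a deterministic procedure that is exact on every input. For sparsely dependent variables with non-uniform marginals, the procedure takes time at most $p^{0.97\log_2 n}$ with high probability, including the cost of the bounds. The condition on the marginals cannot be dropped for this score. For the MDL, we obtain the same exponent without it.

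## 1 INTRODUCTION

Our subject is learning a Bayesian network from $n$ examples of $p$ discrete variables. In score based Bayesian network structure learning (BNSL), each directed acyclic graph receives a product of local scores, one for each variable and its parent set. Exact methods first find the parent sets that can be optimal, and then assemble a graph from them (Silander and Myllymäki, 2006). This paper concerns the first stage.

A score is *normal* if it is equal on Markov equivalent graphs. It is *regular* if it never rewards enlarging a parent set that already determines the child. The BDeu is normal but not regular (Suzuki, 2017). The quotient score based on Jeffreys' prior has both properties (Suzuki and Kawahara, 2017), as does the minimum description length (MDL).

Pruning rules for the MDL were given by (Suzuki, 1996), (Tian, 2000) and (de Campos and Ji, 2011), and were strengthened using entropies by (de Campos et al., 2018). For the BDeu, (Correia et al., 2020) tightened the bound of (de Campos and Ji, 2011). For the quotient score, the best bound we know of is still Theorem 2 of (Suzuki and Kawahara, 2017).

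That bound stops the search only when the penalty alone outweighs the cost of a smaller parent set. For noisy binary data this requires about $\log_2 n$ parents, so roughly $M=p^{\log_2 n}$ sets are scored. The known limit of $\log_2 n-\log_2\log n+O(1)$ parents for the MDL also leaves $M^{1-o(1)}$ sets.

In this paper, we tighten the bound (Theorems 1 and 2) and prove that the improvement lowers the exponent (Theorems 3 and 4). Table 1 summarizes the comparison. Our probabilistic conditions affect only the running time, and the output is always exact.

Table 1: Cost of finding all optimal parent sets of a variable. Conditions (C1)–(C3) are stated in Sections 3.3 and 4.1.

| Score | Existing rule, under (C3) | Proposed procedure |
|---|---|---|
| Quotient Jeffreys' | $M^{1-o(1)}$ (Suzuki and Kawahara, 2017) | $M^{0.97}$ under (C1), (C2) |
| MDL | $M^{1-o(1)}$ (de Campos et al., 2018) | $M^{0.97}$ under (C1) |

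We borrow three ideas. Bounding a fit by that of a largest available parent set appears in (Tian, 2000) and (Correia et al., 2020). Centering a dependence measure at its mean over permutations is used with branch and bound by (Mandros et al., 2017). Raising inner products to a power, summing them in buckets and applying fast matrix multiplication is the method of (Valiant, 2015) for finding correlations, with deterministic versions in (Karppa et al., 2016) and (Alman, 2019). Our contribution is a bound on the exact score to which that method applies, even when a parent set has as many states as there are examples.

Section 2 fixes the notation. Section 3 presents the bounds and the procedure, and Section 4 compares them with existing rules. Section 5 concludes. The longer proofs are in the appendices.

## 2 BACKGROUND

### 2.1 THE QUOTIENT SCORE

Let $V$ be the set of $p$ variables, each taking at least two values, and let $n\ge2$. Fix $X\in V$ with $\alpha$ values, and put $W=V\setminus\{X\}$. Let $\beta$ be the smallest number of values of a variable in $W$. For $S\subseteq W$, let $\sigma(S)$ be the number of possible joint values, with $\sigma(\emptyset)=1$. We write $c(\cdot)$ for counts and $H$ for empirical entropy. Logarithms without a base are natural.

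With $g(c)=\sum_{i=0}^{c-1}\log(i+\frac12)$, the quotient score is

$$Q^n(X|S)=R(\sigma(S))\,F(S),\tag{1}$$

$$R(\sigma)=\prod_{i=0}^{n-1}\frac{2i+\sigma}{2i+\alpha\sigma},\qquad \log F(S)=\sum_{x,s}g(c(x,s))-\sum_s g(c(s)).$$

We write $Q^n(X)$ when $S=\emptyset$. We call $F$ the *fit* and $K=-\log R$ the *penalty*. The penalty is nondecreasing in $\sigma$, and

$$\frac\sigma2\log\Big(1+\frac{2n}{\alpha\sigma}\Big)\le K(\sigma)\le\log\alpha+\frac{\alpha\sigma}2\log\Big(1+\frac{2n}\sigma\Big),\qquad K(\sigma)\ge n\log\alpha-\frac{2n^2}\sigma.\tag{2}$$

The first two estimates follow from $1-1/y\le\log y\le y-1$ and comparison with integrals. The third holds because each factor of $R$ is at most $(1+2n/\sigma)/\alpha$.

Put $\rho(c)=g(c)-c\log c+c$, with $\rho(0)=0$. By concavity,
$$\rho(c+1)-\rho(c)=\log(c+\tfrac12)-\int_c^{c+1}\log u\,du\ge0.$$
Stirling's formula gives $\rho(c)\to\frac12\log2$, so

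$$1-\log2\le\rho(c)\le\tfrac12\log2\qquad(c\ge1).\tag{3}$$

We have $\log F(S)+nH(X|S)=\sum_s\{\sum_x\rho(c(x,s))-\rho(c(s))\}$. Each term in braces is nonnegative, because $2(1-\log2)>\frac12\log2$. Hence

$$-nH(X|S)\le\log F(S)\le-nH(X|S)+\alpha\sigma(S)/2.\tag{4}$$

### 2.2 BRANCH AND BOUND FOR THE PARENT SETS

Call $T\subseteq W$ a *candidate* if $Q^n(X|T)>Q^n(X|U)$ for every $U\subsetneq T$. For any $S\subseteq W$, a best candidate inside $S$ is an optimal parent set within $S$. Conversely, each candidate is the unique optimum within itself. The task is therefore to list the candidates.

Theorem 2 of (Suzuki and Kawahara, 2017) states that

$$\max_{T\supseteq S}Q^n(X|T)\le R(\sigma(S)).\tag{5}$$

If a proper subset of $S$ scores at least $R(\sigma(S))$, then $S$ and its supersets are pruned.

The earlier bound of (Suzuki, 2016) for the conditional score does not apply to the quotient score. For binary $X,Y$ and two examples with $y_1\ne y_2$, that bound and the conditional score equal $1/4$, whereas (1) gives $1/3$. Thus inequality (9) and Theorem 3 of (Suzuki and Kawahara, 2017) fail as stated. We use neither, and (5) is unaffected.

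### 2.3 KNOWN TOOLS

**Matrix multiplication** (Le Gall, 2012, Theorem 1.1). An $N\times\lfloor N^{0.3}\rfloor$ matrix and an $\lfloor N^{0.3}\rfloor\times N$ matrix can be multiplied in $O(N^{2.001})$ arithmetic operations. This is achieved by recursing on a fixed bilinear algorithm over the rationals. On $\ell$-bit integers, all intermediate numbers then have $O(\ell+\log N)$ bits.

**Bounded differences** (McDiarmid, 1989). Suppose that a function $f$ of $n$ independent examples changes by at most $\Delta$ when one example is replaced. Then $\Pr(|f-\mathbb Ef|>t)\le2\exp(-t^2/(2n\Delta^2))$. The same holds for a function of a uniform permutation of $n$ items that changes by at most $\Delta$ under a transposition.

**Hypergeometric tails** (Janson et al., 2000, Theorem 2.10). A hypergeometric variable $c$ with mean $\lambda$ satisfies $\Pr(|c-\lambda|>t)\le2\exp(-t^2/(2\lambda+2t/3))$.

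## 3 BRANCH AND BOUND USING THE FIT

The bound (5) replaces $F$ by one. In this section, we give two smaller replacements and a procedure that uses them.

### 3.1 MONOTONICITY OF THE FIT

Maximized likelihoods never decrease when parents are added. Although $F$ is not a maximized likelihood, it has the same property at every sample size.

**Theorem 1** If $S\subseteq T\subseteq W$, then $F(S)\le F(T)$. Consequently,

$$\max_{T\supseteq S}Q^n(X|T)\le R(\sigma(S))\,F(W).\tag{6}$$

Moreover, $F(W)\le1$, with equality if and only if $W$ determines $X$ in the examples.

Proof: Appendix A.

The factor $F(W)$ is computed only once. For example, each value of $W$ that occurs exactly twice, with different values of $X$, divides the bound by three. When $p$ is large, however, all examples may differ on $W$, and then (6) equals (5). The next bound addresses this case.

### 3.2 A BOUND FOR A BLOCK OF PARENT SETS

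Let $S,B\subseteq W$ be disjoint. Let $a$ range over the observed values of $(X,S)$ and $b$ over those of $B$. Write $c_a,c_b,c_{ab}$ for their counts, and put

$$\lambda_{ab}=\frac{c_ac_b}n,\qquad \xi_{ab}=\frac{c_a(n-c_a)c_b(n-c_b)}{n^2(n-1)}\le\lambda_{ab}.$$

These are the mean and variance of $c_{ab}$ when the values of $B$ are randomly permuted among the examples. Define the decreasing function

$$w(\lambda)=\begin{cases}1/\lambda,&\lambda\ge1/2,\\1+\log_2(1/\lambda),&0<\lambda<1/2.\end{cases}$$

**Lemma 1** For an integer $c\ge0$ and a real $\lambda>0$, the quantity $\kappa(c,\lambda)=g(c)-c\log\lambda+\lambda$ satisfies
$$0\le\kappa(c,\lambda)\le w(\lambda)(c-\lambda)^2+\min\{\lambda,1/2\}.$$

Proof: We have $\kappa=\{c\log(c/\lambda)-c+\lambda\}+\rho(c)$. The term in braces lies between $0$ and $(c-\lambda)^2/\lambda$. With (3), this proves the lower bound, and the upper bound for $\lambda\ge1/2$.

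Let $\lambda=2^{-y}$ with $y>1$. If $c=0$, then $\kappa=\lambda$. If $c\ge1$, the inequality of arithmetic and geometric means gives $g(c)\le c\log(c/2)$, so
$$\kappa-\lambda\le c\{\log c+(y-1)\log2\}\le c(c+y-2).$$
Since $1+y\le2^y$, we also have
$$w(\lambda)(c-\lambda)^2\ge c(1+y)(c-2\lambda)\ge c\{(1+y)c-2\}\ge c(c+y-2).\qquad\square$$

We round the argument of $w$ to a power of two. Put $\nu=\lceil\log_2n\rceil$, $\ell(c)=\lfloor\log_2c\rfloor$ and $\mu_{ab}=2^{\ell(c_a)+\ell(c_b)-\nu}$, so that $\mu_{ab}\le\lambda_{ab}\le8\mu_{ab}$. With $w_{ab}=w(\mu_{ab})$, define

$$Z(S,B)=\sum_{a,b}w_{ab}\{(c_{ab}-\lambda_{ab})^2-\xi_{ab}\},\qquad \phi(B)=\sum_b\sqrt{\frac{c_b}{n\sigma(B)}}.$$

Thus $Z$ is a centered chi-square statistic, and $\phi$ is small when the empirical distribution of $B$ is far from uniform.

A *block* is a nonempty family $\mathcal B$ of subsets of $W\setminus S$ on which $\sigma=\sigma(S\cup B)$ is constant. For a positive even integer $q$, put

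$$E_q=\Big(\sum_{B\in\mathcal B}Z(S,B)^q\Big)^{1/q}+13\min\Big\{\alpha\sigma,\ \sqrt{\alpha\sigma n}\,\max_{B\in\mathcal B}\phi(B)\Big\},\tag{7}$$

$$R_q(S,\mathcal B)=R(\sigma)\min\{F(W),\ \exp(-nH(X|S)+E_q)\}.\tag{8}$$

**Theorem 2** For every data set, every block $\mathcal B$ and every $B\in\mathcal B$,
$$e^{-E_q}R_q(S,\mathcal B)\le Q^n(X|S\cup B)\le R_q(S,\mathcal B).$$
In particular, for any partition of the subsets of $W\setminus S$ into blocks,
$$\max_{T\supseteq S}Q^n(X|T)\le\max_{\mathcal B}R_q(S,\mathcal B)\le R(\sigma(S))F(W)\le R(\sigma(S)).$$

Proof: Define $c_{sb}$ and $\lambda_{sb}$ as above, with $S$ in place of $(X,S)$. Expanding $\kappa$ gives
$$\log F(S\cup B)+nH(X|S)=\sum_{a,b}\kappa(c_{ab},\lambda_{ab})-\sum_{s,b}\kappa(c_{sb},\lambda_{sb}).$$
By Lemma 1 and the inequalities $w(\lambda_{ab})\le w_{ab}$ and $\xi_{ab}\le\lambda_{ab}$, the right side is at most
$$Z(S,B)+\sum_{a,b}\big(w_{ab}\lambda_{ab}+\min\{\lambda_{ab},1/2\}\big).$$

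We have $\mu w(\mu)=1$ for $\mu\ge1/2$, and $\mu w(\mu)=(1+j)2^{-j}$ for $\mu=2^{-j}$ with an integer $j\ge1$. In both cases $\mu w(\mu)\le\min\{1,\frac32\sqrt\mu\}$. Therefore

$$w_{ab}\lambda_{ab}\le\min\{8,12\sqrt{\lambda_{ab}}\},\tag{9}$$

and the last sum is at most $13\sum_{a,b}\min\{1,\sqrt{\lambda_{ab}}\}$. There are at most $\alpha\sigma$ pairs $(a,b)$. The Cauchy–Schwarz inequality gives $\sum_a\sqrt{c_a}\le\sqrt{\alpha\sigma(S)n}$, so $\sum_{a,b}\sqrt{\lambda_{ab}}\le\sqrt{\alpha\sigma n}\,\phi(B)$. Since $q$ is even, $Z(S,B)$ is at most the first term of (7).

Hence $\log F(S\cup B)\le-nH(X|S)+E_q$, which with Theorem 1 proves the upper bound. The lower bound follows from $F(S\cup B)\ge F(S)\ge e^{-nH(X|S)}$. $\square$

Evaluating (7) term by term would cost as much as scoring the block. The next lemma separates the work on $S$ from the work on $\mathcal B$.

**Lemma 2** There are vectors $u_S$ and $v_B$ of dimension $D=(n^2+1)(\nu+1)$, computable in polynomial time from the columns of $(X,S)$ and of $B$ respectively, such that $Z(S,B)=\langle u_S,v_B\rangle$. Consequently,

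$$\sum_{B\in\mathcal B}Z(S,B)^q=\Big\langle u_S^{\otimes q},\ \sum_{B\in\mathcal B}v_B^{\otimes q}\Big\rangle.\tag{10}$$

Proof: Let $e_a,e_b\in\{0,1\}^n$ indicate the examples with values $a$ and $b$. Put $f_b=e_b-(c_b/n)\mathbf 1$, so that $\langle e_a,f_b\rangle=c_{ab}-\lambda_{ab}$. For $j=0,\dots,\nu$, let the $j$-th parts of $u_S$ and $v_B$ be
$$\sum_aw(2^{\ell(c_a)+j-\nu})\big(e_a\otimes e_a,\ c_a(n-c_a)\big),\qquad \sum_{b:\,\ell(c_b)=j}\Big(f_b\otimes f_b,\ -\frac{c_b(n-c_b)}{n^2(n-1)}\Big).$$
Their inner products sum to $Z(S,B)$. Equation (10) follows from $\langle u,v\rangle^q=\langle u^{\otimes q},v^{\otimes q}\rangle$. $\square$

After multiplication by $2^\nu n^2(n-1)$, the entries of $u_S$ and $v_B$ are integers of $O(\log n)$ bits.

### 3.3 BRANCH AND BOUND OVER BLOCKS

Divide $W$ into as few *groups* as possible, each containing at most $h=\lceil p^{1/16}\rceil$ variables with the same number of values. The *type* of a set of variables is the multiset of their groups. If $\Gamma$ consists of distinct groups, let $\mathcal B(\Gamma)$ be the family of all sets of type $\Gamma$.

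For $k=0,1,\dots,p-1$, the procedure does the following.

1. If $k\ge1$ and $R(\beta^k)F(W)\le Q^n(X)$, it leaves the loop.
2. If $k\le1$ or $\beta^k\le n^{31/32}$, it scores all sets of size $k$.
3. Otherwise, it puts $m=\lfloor k/2\rfloor$ and takes the least positive even $q$ with $h^{m/q}\le n^{0.46}$. For every $S$ of size $k-m$ and every $\Gamma$ of $m$ distinct groups not meeting $S$, it tests
$$R_q(S,\mathcal B(\Gamma))\le\max\{Q^n(X),Q^n(X|S)\},\tag{11}$$
obtaining all the values (10) from one matrix product. It discards a type of size $k$ if the type splits into such a $\Gamma$ and a remainder $\Gamma'$ with (11) true for every $S$ of type $\Gamma'$. It scores all sets of the other types.

Finally, it deletes each scored set that has a scored proper subset with at least the same score. The exponential in (8) is rounded upward to a rational number within a factor of two, and the remaining arithmetic is exact.

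For the running time, let $n\to\infty$ with
$$\log\log n=o(\log p),\qquad\log p=n^{o(1)}.$$
This includes $p=\lfloor n^c\rfloor$ for every $c>0$. The numbers of values are bounded by a constant, and the examples are drawn independently from a distribution $P$ that may depend on $n$. Put $M=p^{\log_\beta n}$ and fix $\delta>0$. We use two conditions.

**(C1) Sparse dependence.** There is a graph on $V$ of maximum degree at most $p^{3/4}$ with the following property. If $U$ has at most $\log^2n$ variables and contains neither $Y$ nor a neighbor of $Y$, then $P(y,u)\le(1+1/n)P(y)P(u)$ for all $y,u$.

**(C2) Non-uniform marginals.** The marginals of $X$ and of all but at most $p^{3/4}$ other variables are at total variation distance at least $\delta$ from uniform.

The procedure is given neither the graph nor $\delta$. Condition (C1) holds, with arbitrary conditional probabilities, for any Bayesian network in which each variable shares an ancestor with at most $p^{3/4}$ others. Here a variable counts as its own ancestor. Networks of bounded degree and depth $o(\log p)$ are examples.

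**Theorem 3** On every data set, the procedure outputs exactly the candidates. Under (C1) and (C2), its total running time is at most $M^{0.97}$ with probability tending to one.

Proof: Appendix B.

## 4 COMPARISON WITH EXISTING RULES

In this section, we keep the asymptotic setting of Section 3.3.

### 4.1 IMPROVEMENT FOR THE QUOTIENT SCORE

The following condition describes noisy data.

**(C3) Noise.** Under $P$, each variable has conditional entropy at least $\delta$ given all the others. Moreover, at least $\delta p$ variables of $W$ take $\beta$ values.

For example, (C1)–(C3) all hold for binary networks of bounded degree and depth $o(\log p)$ in which every conditional probability of the value $1$ lies in $[0.1,0.4]$.

**Theorem 4** Under (C3), there is a constant $\eta>0$ such that, with probability tending to one, the rule based on (5) prunes no $S$ with $\sigma(S)\le\eta n$. It therefore scores at least $M^{1-o(1)}$ sets.

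Proof: Appendix C.

Under all three conditions, the saving is at least $M^{0.03-o(1)}$, which exceeds every polynomial in $n$ and $p$. The proofs also show the source of the difference. On the blocks used in Appendix B with $\sigma\le\eta n$, we have $E_q=o(n)$, so (8) is within $e^{o(n)}$ of every score in the block. The bound (5) exceeds these scores by a factor of at least $e^{\delta n/2}$.

### 4.2 UNIFORM VARIABLES AND THE MDL

Without (C2), no exact procedure can lower the exponent, because the list itself may be too long.

**Theorem 5** If all variables are independent fair bits, then $X$ has at least $M^{1-o(1)}$ candidates with probability tending to one.

Proof: Appendix C.

The quotient score overfits such data when $\sigma(S)$ is comparable to $n$. The MDL penalty is larger in this range, which makes (C2) unnecessary.

**Corollary 1** For the description length $nH(X|S)+\frac12(\alpha-1)\sigma(S)\log n$, the corresponding procedure lists exactly the candidates on every data set. Under (C1) alone, it takes time at most $M^{0.97}$ with probability tending to one.

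Proof: Appendix B.

For comparison, Theorem 1 of (de Campos et al., 2018) prunes $S\cup\{Y\}$ only when $n\min\{H(X|S),H(Y|S)\}=O(\sigma(S)\log n)$. Under (C3), estimate (13) below shows that this fails for all $S$ with $\sigma(S)\le n/\log^2n$, with probability tending to one. That rule therefore leaves $M^{1-o(1)}$ sets.

## 5 CONCLUDING REMARKS

We tightened the pruning bound of Suzuki and Kawahara and proved that, under (C1)–(C3), the cost of finding all optimal parent sets falls from $M^{1-o(1)}$ to $M^{0.97}$. The method also applies to the MDL.

The bound (6) can be added to an existing program at the cost of one score evaluation. Theorem 3, in contrast, is asymptotic. Its constants are very large, and we report no experiments. It gives no worst-case speedup and does not address assembling the graph. It remains open how far the exponent can be lowered, and whether fast matrix multiplication can be avoided.

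## APPENDIX A: PROOF OF THEOREM 1

For a table $A=(c_{xy})$ of nonnegative integers, let $+$ denote summation over an index, and put
$$I(A)=\sum_{x,y}g(c_{xy})+g(c_{++})-\sum_xg(c_{x+})-\sum_yg(c_{+y}).$$
Then $\log F(T)-\log F(S)=\sum_sI(A_s)$, where $A_s$ tabulates $X$ against $T\setminus S$ among the examples with $S=s$. It suffices to prove $I\ge0$.

A table with one row or one column has $I=0$. Let $A'$ be obtained from $A$ by merging two rows into their sum, and let $A''$ consist of those two rows. Cancellation gives $I(A)=I(A')+I(A'')$, and the same holds for columns. By induction, we need only treat $2\times2$ tables.

If an entry is zero, we may assume that $c_{22}=0$. Then
$$I(A)=g(c_{11})+g(c_{11}+c_{12}+c_{21})-g(c_{11}+c_{12})-g(c_{11}+c_{21})\ge0,$$
because the increments of $g$ increase.

If all entries are positive, substitute $g(c)=c\log c-c+\rho(c)$. The linear terms cancel. The terms $c\log c$ give $c_{++}$ times the mutual information of the table, which is nonnegative. By (3), the remaining terms total at least
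$$5(1-\log2)-2\log2=5-7\log2>0.$$

This proves monotonicity, and (6) follows from (1). Finally, $g(u)+g(v)<g(u+v)$ for $u,v\ge1$, which gives the assertion about $F(W)$. $\square$

## APPENDIX B: PROOFS OF THEOREM 3 AND COROLLARY 1

**Exactness.** By Theorems 1 and 2, every unscored set has a proper subset with at least the same score. Thus all candidates are scored. Every other set contains a candidate with at least its score, namely a minimal maximizer among its subsets. The final deletion therefore leaves exactly the candidates.

From now on, $n$ is large. Factors $n^{O(1)}$, $p^{O(1)}$ and $(\log n)^{O(\log n)}$ are $M^{o(1)}$. The number of sets of $O(\log n)$ variables, or of pairs of such sets, is $\exp(n^{o(1)})$.

**Depth of the search.** With probability tending to one, the empirical marginal of $X$ is at distance at least $\delta/2$ from uniform. Pinsker's inequality then gives $H(X)\le\log\alpha-\delta^2/2$. By (2) and (4),
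$$-\log Q^n(X)\le n\log\alpha-\delta^2n/2+O(\log n).$$
With $C=8/\delta^2$, the last estimate in (2) yields

$$R(\sigma)\le Q^n(X)\qquad(\sigma\ge Cn).\tag{12}$$

Hence only sizes $k\le\log_\beta(Cn)$ are processed, and $p^k\le M^{1+o(1)}$. In Step 3, we also have $\beta^m\ge n^{0.48}$.

**Concentration.** Consider a pair $(S,B)$ occurring in Step 3. Call it *separated* if no variable of $B$ is an exception in (C2) or has a neighbor in $\{X\}\cup S\cup B$. We claim that, with probability tending to one, all separated pairs satisfy
$$|Z(S,B)|\le n^{0.504},\qquad\phi(B)\le(1-\delta^2)^{m/2}+n^{-0.1}=o(1).$$

Applying (C1) to the variables of $B$ one at a time gives
$$P(x,s,b)\le(1+1/n)^mP(x,s)\prod_{Y\in B}P(y).$$
An event concerning these columns in the $n$ examples thus has probability at most $e^m=n^{O(1)}$ times its probability under the product distribution on the right. It suffices to show that, under this product distribution, each pair fails with probability at most $\exp(-n^{\Omega(1)})$.

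A distribution at total variation distance at least $\delta$ from the uniform distribution on $r$ values satisfies $\sum_y\sqrt{P(y)/r}\le\sqrt{1-\delta^2}$, by the Cauchy–Schwarz inequality. Jensen's inequality and independence give $\mathbb E\phi(B)\le(1-\delta^2)^{m/2}$. Replacing one example changes $\phi(B)$ by at most $(n\sigma(B))^{-1/2}$. The claim for $\phi$ therefore fails with probability at most $2\exp(-n^{0.28}/2)$.

For $Z$, condition on the columns of $(X,S)$ and on the counts $c_b$. The weights are now fixed, and the values of $B$ are uniformly permuted. Put $\chi=\sum_{a,b}w_{ab}(c_{ab}-\lambda_{ab})^2$, so that $Z=\chi-\mathbb E\chi$. Define
$$\Lambda=n^{0.001},\qquad t_{ab}=\Lambda\sqrt{\max\{1,\lambda_{ab}\}},\qquad\chi'=\sum_{a,b}w_{ab}\min\{(c_{ab}-\lambda_{ab})^2,t_{ab}^2\}.$$
For $\Lambda\ge6$, the hypergeometric bound gives $\Pr(\chi\ne\chi')\le2n^2e^{-\Lambda}$. Since $0\le\chi'\le\chi\le n^{O(1)}$, it follows that $|\mathbb E\chi-\mathbb E\chi'|\le1$.

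We have $w_{ab}t_{ab}\le\Lambda^2$. For $\lambda_{ab}\le1$ this follows from $w_{ab}\le1+\nu$, and otherwise from (9). A transposition changes at most four counts, each by one, so it changes $\chi'$ by at most $8\Lambda^2$. Hence
$$\Pr(|\chi'-\mathbb E\chi'|>\sqrt n\,\Lambda^3)\le2\exp(-\Lambda^2/128).$$
Outside these two exceptional events, $|Z|\le n^{0.503}+1$. This proves the claim, and we assume its conclusion from now on.

**The tests succeed.** Suppose that $(S,B)$ is separated for all $B\in\mathcal B(\Gamma)$. If $\sigma\ge Cn$, then (11) follows from (12). Otherwise $n^{31/32}<\sigma<Cn$. The first term of (7) is at most
$$h^{m/q}n^{0.504}\le n^{0.964}=o(\sigma).$$
Also $\sigma(S)\le Cn^{0.52}$, so $K(\sigma(S))=o(\sigma)$ by (2). With $y=n/\sigma>1/C$, (2) and (4) give
$$\frac1\sigma\log\frac{Q^n(X|S)}{R_q(S,\mathcal B(\Gamma))}\ge\frac{K(\sigma)-K(\sigma(S))-E_q}\sigma\ge\frac12\log\Big(1+\frac{2y}\alpha\Big)-13\min\{\alpha,o(1)\sqrt y\}-o(1).$$

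Choose the constant $y_0$ with $\frac12\log(1+2y_0/\alpha)=13\alpha+1$. For $y\ge y_0$, the right side is at least $1-o(1)$. For $y<y_0$, it is at least $\frac12\log(1+2/(\alpha C))-o(1)$. Thus (11) holds with a margin $e^{\Omega(\sigma)}$, which absorbs the rounding.

**Few types remain.** There are $J=p^{15/16+o(1)}$ groups. Mark a group if it contains a neighbor of $X$ or an exception in (C2). At most $2p^{3/4}$ groups are marked. Call two groups adjacent if they are equal or joined by an edge of the graph in (C1). Each group is adjacent to at most $1+hp^{3/4}$ groups.

A member of a type is *free* if it is unmarked and adjacent to no other member. If a type has at least $m$ free members, take $m$ of them as $\Gamma$. All the resulting pairs are separated, so the type is discarded.

Any remaining type has more than $k/2$ members that are not free. List each connected component of its members so that every member after the first is adjacent to an earlier one. At least half of the members that are not free are then marked or adjacent to an earlier member. Each of these has at most
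$$2p^{3/4}+k(1+hp^{3/4})=p^{13/16+o(1)}$$
choices. Their positions can be chosen in at most $2^k$ ways, and each type contains at most $h^k$ sets. The number of sets scored in Step 3 is therefore at most
$$2^kJ^{3k/4}p^{(13/16+o(1))k/4}h^k\le M^{31/32+o(1)}.$$
Step 2 obeys the same bound.

**Cost of the bounds.** Put $N=J^m$. Since $q\le2+m\log h/(0.46\log n)$, $D=n^{2+o(1)}$ and $D^2=p^{o(m)}$, we have
$$D^q\le D^2h^{(2+o(1))m/0.46}\le p^{0.272m}\le N^{0.3}.$$
Form a matrix with the at most $p^{k-m}$ rows $u_S^{\otimes q}$, and another with the at most $N$ columns $\sum_{B\in\mathcal B(\Gamma)}v_B^{\otimes q}$. Computing them, the quantities $H(X|S)$ and $Q^n(X|S)$, and the maxima of $\phi$ takes time $p^{k-m}D^qM^{o(1)}\le M^{0.64}$.

Cut the first matrix into strips of $N\le p^{k-m}$ rows. By Le Gall's theorem, the product takes
$$O(p^{k-m}N^{1.001})\le M^{1/2+1.001\cdot15/32+o(1)}\le M^{0.9693}$$
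operations on numbers of $M^{o(1)}$ bits. The tests and the selection of types take one pass through this product and one through the at most $J^k$ types. The final deletion takes at most $2^k=O(n)$ lookups for each scored set. Summing over $k$ proves Theorem 3. $\square$

**Proof of Corollary 1.** Replace $R(\sigma)$ by $n^{-(\alpha-1)\sigma/2}$ and $F(S)$ by $e^{-nH(X|S)}$. The new fit is monotone, and by (4) it is at most the old one. Thus (6) and Theorem 2 remain valid, and so does exactness.

For large $n$, (12) now holds with $C=1$ for all data. Omit (C2) from the definitions of separated pairs and marked groups. The estimate of $Z$ did not use that condition, so $E_q\le(13\alpha+o(1))\sigma$. On the other hand, $K(\sigma)-K(\sigma(S))\ge\frac14\sigma\log n$. The tests therefore succeed without an estimate of $\phi$, and the rest of the proof is unchanged. $\square$

## APPENDIX C: PROOFS OF THEOREMS 4 AND 5

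Write $H_P$ for entropy under $P$. For a variable with $r$ values, $0\le H_P-\mathbb EH\le r/n$. Indeed, the difference is the expected Kullback–Leibler divergence of the empirical distribution from $P$. This is at most the expected chi-square divergence, which is at most $(r-1)/n$.

Hence $\mathbb E[nH(Y|U)]\ge nH_P(Y|U)-r\sigma(U)$ when $Y$ has $r$ values. Replacing an example changes $nH(Y|U)$ by $O(\log n)$. By bounded differences and a union bound, with probability tending to one,

$$nH(Y|U)\ge nH_P(Y|U)-r\sigma(U)-n^{3/4}\tag{13}$$

for all $Y$ and all $U\not\ni Y$ with $\sigma(U)\le n$.

**Proof of Theorem 4.** For a small enough constant $\eta$, (C3), (4) and (13) give
$$Q^n(X|U)\le F(U)\le e^{-\delta n/2}\qquad(\sigma(U)\le\eta n).$$
By (2), we may also choose $\eta$ so that $K(\eta n)<\delta n/2$. If $\sigma(S)\le\eta n$, then $R(\sigma(S))$ exceeds the score of every subset of $S$, and the rule does not apply. The number of such $S$ is at least
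$$\binom{\lceil\delta p\rceil}{\lfloor\log_\beta(\eta n)\rfloor}=M^{1-o(1)}.\qquad\square$$

**Proof of Theorem 5.** Choose $k$ with $4n\le\sigma=2^k<8n$, and let $|T|=k$. We have
$$\log(2^nR(\sigma))=\sum_{i=0}^{n-1}\log\frac{2i+\sigma}{i+\sigma}\ge\sum_{i=0}^{n-1}\frac i{2i+\sigma}\ge\frac2{3\sigma}\binom n2.$$
Also $g(u+v)-g(u)-g(v)\le v\log(2u+1)\le uv\log3$. Thus $-\log F(T)$ is at most $\log3$ times the number of pairs of examples that agree on $T$ and differ on $X$. That number has mean $\binom n2/(2\sigma)$. For large $n$,
$$\mathbb E\log(2^nQ^n(X|T))\ge\frac1\sigma\binom n2\Big(\frac23-\frac{\log3}2\Big)>\frac n{140}.$$

Replacing an example changes $\log F(T)$ by $O(\log n)$. By bounded differences and a union bound, with probability tending to one, every $T$ of size $k$ satisfies $\log(2^nQ^n(X|T))\ge n/150$. In contrast, (4) and (13) give
$$\log(2^nQ^n(X|U))\le3\sigma(U)+n^{3/4}<n/150\qquad(\sigma(U)\le n/500).$$

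Every $T$ of size $k$ therefore contains a candidate of size greater than $\log_2(n/500)>k-12$. Each such candidate lies in at most $p^{12}$ sets of size $k$. There are thus at least $\binom{p-1}k/p^{12}=M^{1-o(1)}$ candidates. $\square$

## References

J. Alman. An illuminating algorithm for the light bulb problem. In *Symposium on Simplicity in Algorithms*, 2019.

A. H. C. Correia, J. Cussens, and C. de Campos. On pruning for score-based Bayesian network structure learning. In *Artificial Intelligence and Statistics*, pages 2709–2718, 2020.

C. P. de Campos and Q. Ji. Efficient structure learning of Bayesian networks using constraints. *Journal of Machine Learning Research*, 12:663–689, 2011.

C. P. de Campos, M. Scanagatta, G. Corani, and M. Zaffalon. Entropy-based pruning for learning Bayesian networks using BIC. *Artificial Intelligence*, 260:42–50, 2018.

S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

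M. Karppa, P. Kaski, J. Kohonen, and P. Ó Catháin. Explicit correlation amplifiers for finding outlier correlations in deterministic subquadratic time. In *European Symposium on Algorithms*, 2016.

F. Le Gall. Faster algorithms for rectangular matrix multiplication. In *Foundations of Computer Science*, 2012. arXiv:1204.1111.

P. Mandros, M. Boley, and J. Vreeken. Discovering reliable approximate functional dependencies. In *Knowledge Discovery and Data Mining*, 2017.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *Uncertainty in Artificial Intelligence*, pages 445–452, 2006.

J. Suzuki. Learning Bayesian belief networks based on the minimum description length principle: An efficient algorithm using the B & B technique. In *International Conference on Machine Learning*, pages 462–470, 1996.

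J. Suzuki. An efficient Bayesian network structure learning strategy. *New Generation Computing*, 2016. doi:10.1007/s00354-016-0007-6.

J. Suzuki. A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika*, 44:97–116, 2017.

J. Suzuki and J. Kawahara. Branch and bound for regular Bayesian network structure learning. In *Uncertainty in Artificial Intelligence*, 2017.

J. Tian. A branch-and-bound algorithm for MDL learning Bayesian networks. In *Uncertainty in Artificial Intelligence*, pages 580–588, 2000.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2):13, 2015.
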